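# The Price of Non-Gaussian Rewards in Bayesian Fixed-Confidence Best-Arm Identification with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the Gaussian theory of Bayesian best-arm identification with abstention extends to other reward distributions. For Gaussian priors and rewards, Huang, Hou and Tan showed that any fixed abstention budget $\alpha$ reduces the expected sample size at error probability $\delta$ to order $\log(1/\delta)$. We construct models with the same Gaussian prior on the means, and with rewards arbitrarily close to Gaussian in expected relative entropy, whose optimal cost is asymptotic to
$$\sigma_0\,W(\alpha)\,\big(\tfrac23\log(1/\delta)\big)^{3/2}.$$
Here $\sigma_0^2$ is the prior variance and $W(\alpha)$ is a trimmed mean of the sum of the inverse gaps. This is the exact worst case: our algorithm, Screen-and-Race, attains the same constant under every prior with the same tail bound and a mild condition on near ties, including dependent and nonparametric priors. For Dirichlet process mixtures with tail exponent $\gamma$, we determine the optimal rate along every path with $\alpha+\delta\downarrow0$. It is the Gaussian rate plus $\log^{1+1/\gamma}(1/\delta)\log(1/(\alpha+\delta))$. With polynomial tails, the cost remains polynomial in $1/\delta$ for every fixed abstention budget.

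## 1 Introduction

In fixed-confidence best-arm identification (FC-BAI), a learner samples $K$ arms until it can name the one with the largest mean, with error probability at most $\delta$. In the Bayesian version, the instance is drawn from a known prior, and both error and cost are averaged over it. Huang et al. (2026b) also let the learner abstain with probability at most $\alpha$. For Gaussian priors and rewards, they prove that the optimal expected sample size has order
$$\mathfrak R(\delta,\alpha):=\frac1{\alpha+\delta}\Big[1+\log\frac{\alpha+\delta}{\delta}\Big].$$
A fixed $\alpha>0$ therefore turns a cost of order $1/\delta$ into one of order $\log(1/\delta)$. They leave non-Gaussian rewards and dependent priors for future work.

Abstention works in the Gaussian model because the hard instances are near ties, which the learner can recognize. Other reward distributions pose a second difficulty. In an A/B test, a small segment of users with an extreme response may decide which variant is better, and the sample may contain none of them. Such an instance looks easy, so the learner has no reason to abstain on it. This leads to our question: *does the logarithmic cost survive beyond Gaussian rewards, and if not, what replaces it?*

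**Contributions.** Write $L:=\log(1/\delta)$ throughout.

1. **An Example with Superlogarithmic Cost.** We keep the Gaussian prior on the means and replace each reward law by a Dirichlet process mixture of unit-variance Gaussians. However small the perturbation, the cost at fixed $\alpha$ is asymptotic to $\sigma_0W(\alpha)(2L/3)^{3/2}$ (Theorem 5).

2. **Exact Worst-Case Constants.** We give an algorithm for arbitrary priors that satisfy a tail bound with exponent $\gamma$ and a condition on near ties (Theorem 2). Its cost at fixed $\alpha$ is $O(L^{1+1/\gamma})$. Dirichlet priors match this bound, including the leading constant, for fixed and for slowly vanishing $\alpha$ (Theorem 3).

3. **Optimal Rates for All Small Budgets.** For these Dirichlet priors, the optimal cost has order
$$\mathfrak R_\gamma(\delta,\alpha):=\mathfrak R(\delta,\alpha)+L^{1+1/\gamma}\log\frac1{\alpha+\delta}.$$
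This identifies exactly when the Gaussian rate survives (Corollary 4). For base measures with tails of order $x^{-p}$, the cost at fixed $\alpha$ is instead $\Theta(\delta^{-1/p})$ (Theorem 6).

### 1.1 Related Work

**Bayesian BAI.** Jang et al. (2024) introduce Bayesian FC-BAI and prove a lower bound of order $1/\delta$. Russo and Pacchiano (2026) treat dependent priors and one-parameter exponential families with means in a compact interval, without abstention. Their rates are determined by the prior on the means near ties. Our example shows that, for general rewards and with abstention, the prior on the means does not determine the rate.

**Abstention.** Huang et al. (2026b) is the closest work. At fixed $\alpha$, their coefficient of $L$ is a trimmed mean of the characteristic time of Garivier and Kaufmann (2016), which scales with inverse *squared* gaps. We use their ideas of trimming by a screening phase, of a randomized terminal decision, and of pairing near-tie regions in a lower bound. Huang et al. (2026a) obtain exponentially small error in the fixed-budget problem, also for one-parameter exponential families.

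**Nonparametric Rewards.** Bahadur and Savage (1956) show that rare extreme values prevent uniformly valid inference about a mean. Glynn and Juneja (2018) and Agrawal et al. (2020) show that they make the frequentist cost of FC-BAI infinite, and that a known moment bound restores logarithmic cost. Our lower bound is a quantitative Bayesian form of this obstruction. For Dirichlet posteriors on compact spaces, Ganesh and O'Connell (2000) prove a large-deviation principle at the usual exponential speed. The effect studied here requires unbounded support.

**Elimination and Sequential Boundaries.** Eliminating arms by differences of cumulative sums goes back to Paulson (1964). Our boundary is an envelope of linear self-normalized boundaries, as in Howard et al. (2021). It asks for less confidence at smaller gaps, as in Lai (1988) and Russo and Pacchiano (2026).

## 2 Problem Formulation and Preliminaries

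### 2.1 Model and Bayesian Risk Constraints

Let $K\ge2$ and $[K]:=\{1,\dots,K\}$. An *instance* is a vector $Q=(Q_1,\dots,Q_K)$ of distributions on $\mathbb R$ with finite means $\mu_1,\dots,\mu_K$. It is drawn from a known prior $\Pi$ under which the best arm $a^\star$ is almost surely unique. The $n$-th reward of arm $i$ is
$$Y_{i,n}=X_{i,n}+\xi_{i,n},\qquad X_{i,n}\sim Q_i,\quad \xi_{i,n}\sim\mathcal N(0,\sigma^2).$$
All the $X_{i,n}$ and $\xi_{i,n}$ are independent given $Q$. Only the rewards are observed, and $\sigma\ge0$ is known. Taking $\sigma=0$ allows arbitrary reward distributions. The model of Huang et al. (2026b) has $\sigma=1$, with $Q_i$ a point mass at $\mu_i\sim\mathcal N(\nu_i,\sigma_0^2)$, independently over arms.

A possibly randomized policy pulls arms adaptively, stops after $\tau$ pulls, and outputs $D\in[K]\cup\{?\}$, where $?$ means abstention. Let $N_i$ be its number of pulls of arm $i$. We write $\mathbb P_Q,\mathbb E_Q$ at a fixed instance and $\mathbb P,\mathbb E$ for the joint Bayesian law. A policy is *$(\delta,\alpha)$-feasible* if $\tau<\infty$ almost surely and
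$$\mathbb P(D\in[K],\,D\ne a^\star)\le\delta,\qquad \mathbb P(D={?})\le\alpha .$$
Let $\mathcal T^\star(\delta,\alpha)$ be the infimum of $\mathbb E[\tau]$ over feasible policies.

### 2.2 Priors, Tails and the Inverse-Gap Sum

Set $\Delta_i:=\mu_{a^\star}-\mu_i$ for $i\ne a^\star$, and $\Delta_{a^\star}:=\Gamma:=\min_{i\ne a^\star}\Delta_i$. Define the *inverse-gap sum* and its *trimmed expectation* by
$$S:=\sum_{i=1}^K\frac1{\Delta_i},\qquad W(a):=\inf\big\{\mathbb E[g(Q)S]:0\le g\le1,\ \mathbb E[g]\ge1-a\big\}.$$
The quantity $W(a)$ is the integral of the quantile function of $S$ over $(0,1-a)$. It is thus finite, positive, continuous and decreasing on $(0,1)$.

Fix $\gamma,s>0$, and define
$$\psi(x):=\frac{(x/s)^\gamma}{\gamma},\qquad 
\Psi(u):=\max_{x\ge0}x\,\big(u-\psi(x)\big)=s\Big(\frac{\gamma u}{\gamma+1}\Big)^{1+1/\gamma}.\tag{2.1}$$
A Gaussian tail with variance $\sigma_0^2$ has $\gamma=2$ and $s=\sigma_0$, so that $\Psi(L)=\sigma_0(2L/3)^{3/2}$.

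Let $\Xi:=\max_{i\ne j}\mathbb E_Q[(1+Y_{i,1}^2+Y_{j,1}^2)^2]\ge1$. We call $\Pi$ *admissible* if the following two conditions hold.

- **(T)** $\max_i\mathbb P(|X_{i,1}|>x)\le\exp\{-(1+o(1))\psi(x)\}$ as $x\to\infty$.
- **(N)** For some $C_0\ge1$ and all $x>0$, $\ \mathbb E[\Xi\,\mathbf 1\{\Gamma\le x\}]\le C_0x$.

Condition (T) concerns a single draw averaged over the prior. Neither condition requires independent arms. We call $\Pi$ *regular* if it satisfies (T), the $Q_i$ are independent, and each $\mu_i$ has a bounded, strictly positive density.

Under a *Dirichlet prior*, the $Q_i$ are independent Dirichlet processes (Ferguson, 1973) with concentration $M>0$. Their base distributions $G_i$ have bounded, strictly positive densities. By Sethuraman (1994),
$$Q_i=\sum_{k\ge1}w_k\boldsymbol\delta_{\theta_k},\qquad w_k=U_k\prod_{l<k}(1-U_l),\tag{2.2}$$
where $U_k\sim\mathrm{Beta}(1,M)$ and $\theta_k\sim G_i$ are all independent, and $\boldsymbol\delta_\theta$ is a point mass. Such a prior has *tail $\psi$* if, for every $i$,
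$$-\log G_i((x,\infty))\sim-\log G_i((-\infty,-x))\sim\psi(x)\qquad(x\to\infty).$$

**Lemma 1 (Prior Geometry).** *A Dirichlet prior with tail $\psi$ is regular, and every regular prior is admissible. For a regular prior, $\kappa:=\lim_{x\downarrow0}\Pi(\Gamma\le x)/x$ exists in $(0,\infty)$, and*
$$\mathbb E[S\,\mathbf 1\{\Gamma\ge x\}]\sim W(x)\sim2\kappa\log(1/x)\qquad(x\downarrow0).\tag{2.3}$$

The proof is in Appendix A.

## 3 Algorithm and Upper Bounds

### 3.1 Screen-and-Race

The algorithm first discards instances whose estimated $S$ is large. It then eliminates arms using a boundary with a large constant offset $q$. This offset protects against reward values that have not yet been seen.

**Calibration.** The tuning parameters are an accuracy $\eta\in(0,1/10]$, a screening size $m\ge0$ and a screening budget $a\in[0,\alpha]$. We require $\epsilon:=\alpha+\delta-a\le1/2$. For integers $k\geq0$, set
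$$\ell:=1+\log\frac\epsilon\delta,\qquad\zeta:=\frac{\eta^3}{10^4KC_0},\qquad\lambda_k:=2^k\zeta\epsilon,\qquad\beta_k:=1+2\log\frac{4^k\epsilon}{\delta}.$$
Let $r\ge1$ be the least number with $\mathbb E(|\xi_{1,1}|-r)_+\le\lambda_0/4$. With a constant $A=A(\Pi,\sigma,\eta)\ge1$, define the *offset*
$$q:=\Psi(u)+ru,\qquad u:=\frac1{1-2\eta}\log\frac{A}{\epsilon\delta}.\tag{3.1}$$
For a function $g$ of the instance with values in $[0,1]$, put
$$B(g):=(1+3\eta)\,q\,\mathbb E[gS\,\mathbf 1\{\Gamma\ge\lambda_0\}]+A\ell/\epsilon .\tag{3.2}$$
The *deadline* is $n_{\max}:=\lceil2B(1)/\epsilon\rceil$.

**Screening Phase.** Pull each arm $m$ times. Let $\widehat S$ be the inverse-gap sum of the empirical means, or $\infty$ if it is undefined. Abstain when $\widehat S$ exceeds its upper $a$-quantile under $\mathbb P$, randomizing at the quantile so that this happens with probability exactly $a$. The choice $a=m=0$ skips this phase.

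**Racing Phase.** This phase uses fresh rewards, and all arms start active. In each round, pull every active arm once. After round $n$, let
$$Z_n^{ij}:=\sum_{t\le n}(Y_{i,t}-Y_{j,t}),\qquad V_n^{ij}:=\sum_{t\le n}(1+Y_{i,t}^2+Y_{j,t}^2).$$
Arm $i$ *beats* arm $j$ if
$$Z_n^{ij}\ge q+\frac{\beta_k}{\lambda_k}+\frac{\lambda_k}{\eta}V_n^{ij}\quad\text{for some }k\ge0.\tag{3.3}$$
Remove every arm that is beaten by an arm active in this round. An active arm with the largest reward sum always remains.

**Terminal Decision.** When only one arm remains, recommend it. If several remain after $n_{\max}$ rounds, recommend arm 1 with probability $\delta/\epsilon$ and abstain otherwise.

### 3.2 Feasibility and Upper Bounds

**Theorem 2 (Guarantees for Screen-and-Race).** *Let $\Pi$ be admissible. For each $\eta$ there is an $A$ for which Screen-and-Race is $(\delta,\alpha)$-feasible for all budgets and all allowed $(a,m)$. It uses at most $K(m+n_{\max})$ pulls. Suitable tunings give the following bounds.*

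*(i) (**Uniform upper bound**) There is $C=C(\Pi,\sigma)$ such that $\mathcal T^\star(\delta,\alpha)\le C\,\mathfrak R_\gamma(\delta,\alpha)$ whenever $\alpha+\delta\le1/2$.*

*(ii) (**Fixed positive abstention**) For every fixed $\alpha\in(0,1)$,*
$$\limsup_{\delta\downarrow0}\frac{\mathcal T^\star(\delta,\alpha)}{\Psi(L)}\le W(\alpha).$$

*(iii) (**Slowly vanishing abstention**) If $\Pi$ is regular, then along every path with*
$$\alpha\to0,\qquad \alpha\log(1/\alpha)\,L^{1/\gamma}\to\infty,\tag{3.4}$$
*we have*
$$\limsup\frac{\mathcal T^\star(\delta,\alpha)}{\Psi(L)\log(1/\alpha)}\le2\kappa .$$

*Proof Sketch.* Each instance has an effective range $R$, beyond which rewards contribute almost nothing to the means. By (T), the prior probability that $R>x$ is at most roughly $e^{-\psi(x)}$. At range $R$, unseen values make the best arm fall behind by $q$ with probability at most roughly $e^{-q/R}$. The product is at most $\delta$ for every $R$ when $q\ge\Psi(L)$. The other terms in (3.3) control ordinary fluctuations and cost $O(\ell/\epsilon)$. The offset costs about $q/\Delta_i$ pulls of arm $i$, and so about $qS$ in total. Appendices B and C give the full proof.

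## 4 Lower Bounds

The following bounds apply to all adaptive randomized policies, for every $M>0$ and $\sigma\ge0$.

**Theorem 3 (Impossibility).** *Let $\Pi$ be a Dirichlet prior with tail $\psi$.*

*(i) (**Uniform lower bound**) There are $c,\varepsilon_0>0$, depending only on $\Pi$ and $\sigma$, such that $\mathcal T^\star(\delta,\alpha)\ge c\,\mathfrak R_\gamma(\delta,\alpha)$ whenever $\alpha+\delta<\varepsilon_0$.*

*(ii) (**Fixed positive abstention**) For every fixed $\alpha\in(0,1)$,*
$$\liminf_{\delta\downarrow0}\frac{\mathcal T^\star(\delta,\alpha)}{\Psi(L)}\ge W(\alpha).$$

*(iii) (**Slowly vanishing abstention**) Along every path satisfying (3.4),*
$$\liminf\frac{\mathcal T^\star(\delta,\alpha)}{\Psi(L)\log(1/\alpha)}\ge2\kappa .$$

*Proof Sketch.* Adding an independent atom with a $\mathrm{Beta}(1,M)$ weight to $Q_i$ leaves the prior unchanged. An atom at distance $x$ with weight just above $\Delta_i/x$ changes the best arm. Its location has probability about $e^{-\psi(x)}$, and the learner misses it with probability about $e^{-N_i\Delta_i/x}$. The error constraint thus forces $N_i\Delta_i\gtrsim x(L-\psi(x))$ on nearly all runs that end in a correct recommendation. Maximizing over $x$ and summing over arms gives $\tau\gtrsim\Psi(L)S$. Appendix D gives the full proof.

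**Corollary 4 (Optimality of Screen-and-Race).** *Let $\Pi$ be a Dirichlet prior with tail $\psi$.*

*(i) Along every path with $\alpha+\delta\downarrow0$, $\mathcal T^\star=\Theta(\mathfrak R_\gamma)$. The Gaussian rate $\mathcal T^\star=\Theta(\mathfrak R)$ holds if and only if*
$$(\alpha+\delta)\log\frac1{\alpha+\delta}=O(L^{-1/\gamma}).$$

*(ii) For fixed $\alpha\in(0,1)$, $\mathcal T^\star\sim W(\alpha)\Psi(L)$.*

*(iii) Under (3.4), $\mathcal T^\star\sim2\kappa\,\Psi(L)\log(1/\alpha)$.*

*Proof.* Combine Theorems 2 and 3. For the equivalence in (i), compare the two terms of $\mathfrak R_\gamma$. If $\alpha+\delta\ge\sqrt\delta$, then $\mathfrak R\asymp L/(\alpha+\delta)$, which gives the stated condition. If $\alpha+\delta<\sqrt\delta$, both sides of the equivalence hold. ∎

Two consequences are worth noting.

- **Dirichlet priors are least favourable.** At fixed $\alpha$, no admissible prior with the same $\psi$ and the same law of the means has a larger leading cost.
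- **The new term is invisible without abstention.** At $\alpha=0$ the cost is still $\Theta(1/\delta)$. Unseen reward values become the main obstacle only after abstention has removed the near ties.

## 5 Examples

The first example changes only the shape of the rewards in the model of Huang et al. (2026b).

**Theorem 5 (Gaussian Means and Nearly Gaussian Rewards).** *Let $\sigma=1$, and fix $\nu\in\mathbb R^K$, $\sigma_0>0$ and $M>0$. There is a Dirichlet prior with concentration $M$ that has the following properties.*

*(i) The means are independent, and $\mu_i\sim\mathcal N(\nu_i,\sigma_0^2)$ exactly.*

*(ii) The reward law $P_i$ of arm $i$ is almost surely sub-Gaussian, and*
$$\mathbb E\,\mathrm{KL}\big(P_i\,\|\,\mathcal N(\mu_i,1)\big)\le M\sigma_0^2/2 .$$

*(iii) Corollary 4 applies with $\gamma=2$ and $s=\sigma_0$. In particular, for fixed $\alpha\in(0,1)$,*
$$\lim_{\delta\downarrow0}\frac{\mathcal T^\star(\delta,\alpha)}{\log^{3/2}(1/\delta)}=\Big(\frac23\Big)^{3/2}\sigma_0\,W(\alpha).$$

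The limit does not depend on $M$, because $W$ depends only on the law of the means. The constant $\kappa$ is the near-tie density $\kappa_\nu$ of Huang et al. (2026b). As $\alpha\downarrow0$, their coefficient of $L$ grows like $8\kappa^2/\alpha$, whereas $W(\alpha)$ grows like $2\kappa\log(1/\alpha)$.

Theorem 5 also limits the fixed-budget transition of Huang et al. (2026a). In this model, with $T$ pulls and a fixed abstention budget, the error probability is at least $\exp(-O(T^{2/3}))$.

The second example covers Student-$t$ base distributions.

**Theorem 6 (Polynomial Tails).** *Let $p>0$. Consider a Dirichlet prior in which both tails of every $G_i$ are $\Theta(x^{-p})$. Almost surely, every reward law has finite moments of all orders. Nevertheless, for every fixed $\alpha\in(0,1)$,*
$$\mathcal T^\star(\delta,\alpha)=\Theta(\delta^{-1/p})\qquad(\delta\downarrow0).$$

Appendix E proves both theorems.

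## 6 Conclusion

The logarithmic cost of Bayesian FC-BAI with abstention does not survive arbitrarily small departures from Gaussian rewards. Under a tail bound on the prior, its sharp replacement is $W(\alpha)\Psi(\log(1/\delta))$. Screen-and-Race attains this bound for every admissible prior, and Dirichlet priors show that it cannot be improved. On paths where $\mathfrak R$ is not negligible in $\mathfrak R_\gamma$, we have determined the order of the cost but not its leading constant.

## References

- Agrawal, S., Juneja, S. and Glynn, P. (2020). Optimal δ-correct best-arm selection for heavy-tailed distributions. *ALT*. arXiv:1908.09094.
- Askey, R. and Wimp, J. (1984). Associated Laguerre and Hermite polynomials. *Proc. Roy. Soc. Edinburgh A* 96.
- Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.
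- Belinschi, S. T., Bożejko, M., Lehner, F. and Speicher, R. (2011). The normal distribution is ⊞-infinitely divisible. *Adv. Math.* 226. arXiv:0910.4263.
- Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* 18.
- Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1.
- Ganesh, A. J. and O'Connell, N. (2000). A large-deviation principle for Dirichlet posteriors. *Bernoulli* 6.
- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Glynn, P. and Juneja, S. (2018). Selecting the best system and multi-armed bandits. arXiv:1507.04564.
- Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49.
- Huang, Y., Hou, Y. and Tan, V. Y. F. (2026a). Bayesian best-arm identification with abstention: A polynomial-to-exponential phase transition. arXiv:2606.29203.
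- Huang, Y., Hou, Y. and Tan, V. Y. F. (2026b). Bayesian fixed-confidence best-arm identification with abstention. arXiv:2610.30384.
- Jang, K., Komiyama, J. and Yamazaki, K. (2024). Fixed confidence best arm identification in the Bayesian setting. arXiv:2402.10429.
- Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Kerov, S. (1998). Interlacing measures. *Amer. Math. Soc. Transl. Ser. 2*, 181.
- Lai, T. L. (1988). Nearly optimal sequential tests of composite hypotheses. *Ann. Statist.* 16.
- Paulson, E. (1964). A sequential procedure for selecting the population with the largest mean from k normal populations. *Ann. Math. Statist.* 35.
- Russo, A. and Pacchiano, A. (2026). The shape of sample complexity in Bayesian best-arm identification. arXiv:2612.24843.
- Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4.

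## Appendix A: Prior Distribution of the Inverse-Gap Sum

In Appendices A–C, constants $C$ depend only on $(\Pi,\sigma)$, and constants $C_\eta$ may also depend on $\eta$. They may change from line to line.

We first record two consequences of (N). If $h\ge0$ is nonincreasing on $(0,\infty)$, integrating (N) over the level sets of $h$ gives
$$\mathbb E[\Xi\,h(\Gamma)]\le C_0\int_0^\infty h(x)\,dx.\tag{A.1}$$
Take $h(y)=\mathbf 1\{y\le1\}/\max\{y,x\}$ and use $S\le K/\Gamma$. This gives
$$\mathbb E[S\,\mathbf 1\{\Gamma\ge x\}]\le C\log(1/x),\qquad0<x\le1/2.\tag{A.2}$$

*Proof of Lemma 1.*

**Step 1: Dirichlet Priors Are Regular.** Under $\mathbb P$ we have $X_{i,1}\sim G_i$, so (T) holds. In (2.2), condition on all weights and on all atoms except the heavier of the first two. Then $\mu_i$ has a strictly positive conditional density bounded by $C/\max\{w_1,w_2\}$. This bound is integrable, because $w_1+w_2\ge\max\{U_1,U_2\}$ and $\mathbb P(\max\{U_1,U_2\}\le t)=O(t^2)$.

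**Step 2: Regular Priors Satisfy (N).** We have $\Xi\le3+3\sum_l\mathbb E_Q[Y_{l,1}^4]$, and each term is integrable by (T). The event $\{\Gamma\le x\}$ requires $|\mu_i-\mu_j|\le x$ for some $i\ne j$. For each $l$, one of $i,j$ differs from $l$, say $j$. Conditionally on all arms other than $j$, the event $|\mu_i-\mu_j|\le x$ has probability at most $Cx$. Summing over $i,j,l$ proves (N).

**Step 3: The Limits.** Let $f_i$ and $F_i$ be the density and distribution function of $\mu_i$. The density of $\Gamma$ is
$$f_\Gamma(x)=\sum_{i\ne j}\int f_i(y+x)f_j(y)\prod_{k\ne i,j}F_k(y)\,dy.$$
It is continuous on $[0,\infty)$, since the $f_j$ are bounded and translation is continuous in $L^1$. Hence $\kappa=f_\Gamma(0)\in(0,\infty)$. Integration by parts gives $\mathbb E[\Gamma^{-1}\mathbf 1\{\Gamma\ge x\}]\sim\kappa\log(1/x)$.

Write $S=2/\Gamma+S'$, where $S'\geq0$ collects the arms outside the top two. Three means lie within distance $x$ of each other with probability $O(x^2)$, so $\mathbb E[S']<\infty$. This proves (2.3) for the truncated expectation.

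Finally, choose $x_a$ with $\Pi(\Gamma\le x_a)=a$, so that $x_a\sim a/\kappa$. The trimmed expectation of $2/\Gamma$ is $2\mathbb E[\Gamma^{-1}\mathbf 1\{\Gamma\ge x_a\}]$. It differs from $W(a)$ by at most $\mathbb E[S']$. ∎

## Appendix B: The Probability of Eliminating the Best Arm

Generate infinite reward sequences for the race in advance, so that (3.3) is defined for all $i\neq j$ and all $n$. Let $\mathsf F$ be the event that some arm beats $a^\star$ at some round.

**Lemma 7 (The Best Arm Survives).** *If $A$ is large enough, depending only on $(\Pi,\sigma,\eta)$, then $\mathbb P(\mathsf F)\le\eta\delta$.*

*Proof.*

**Step 1: The Effective Range.** Let $R'$ be the least $x\ge0$ with $\sum_i\mathbb E_Q(|X_{i,1}|-x)_+\le\lambda_0/4$. Put $R:=R'+r$. By the definition of $r$,
$$\mathbb E_Q(|Y_{i,1}|-R)_+\le\lambda_0/2\quad\text{for all }i.\tag{B.1}$$
Markov's inequality and (T) give
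$$\Pi(R'>x)\le\frac4{\lambda_0}\sum_i\mathbb E(|X_{i,1}|-x)_+\le\frac{C_\eta}\epsilon e^{-(1-\eta)\psi(x)}.$$
Consequently $\mathbb E[e^{(1-2\eta)\psi(R')}]\le C_\eta/\epsilon$. By (2.1) and (3.1), $q\ge(R'+r)(u-\psi(R'))$. Therefore
$$\mathbb E[e^{-(1-\eta)q/R}]\le\mathbb E[e^{-(1-2\eta)q/R}]\le\frac{C_\eta}\epsilon e^{-(1-2\eta)u}=\frac{C_\eta\delta}A,\tag{B.2}$$
where $C_\eta$ does not depend on $A$.

**Step 2: A Supermartingale.** For all real $t$,
$$e^{t-t^2/\eta}\le\max\{1+t,\eta\}\le1+t+\big(|t|-(1-\eta)\big)_+.$$
For $t\ge\eta-1$, the first inequality follows from $\log(1+t)\ge t-t^2/(1+t)$. It extends to $t<\eta-1$ because its left side is increasing there.

Let $0<\lambda\le\lambda_R:=(1-\eta)/R$. Taking $t=\pm\lambda Y_{i,1}$ and using (B.1) gives
$$\mathbb E_Q\exp\big(\pm\lambda Y_{i,1}-\lambda^2Y_{i,1}^2/\eta\big)\le\exp(\pm\lambda\mu_i+\lambda\lambda_0/2).$$
Fix $j\ne a^\star$, and write $Z_n,V_n$ for $Z_n^{ja^\star},V_n^{ja^\star}$. Since $\mu_j\le\mu_{a^\star}$, the process
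$$\exp\big\{\lambda\big[Z_n-\lambda(V_n-n)/\eta-\lambda_0n\big]\big\}$$
is a nonnegative supermartingale under $\mathbb P_Q$, started at one. If $\lambda_k\ge\lambda$, then $\lambda_kV_n/\eta\ge\lambda(V_n-n)/\eta+\lambda_0n$. Ville's inequality thus gives, for $z>0$,
$$\mathbb P_Q\big(\exists n,\ \exists k\text{ with }\lambda_k\ge\lambda:\ Z_n\ge z+\lambda_kV_n/\eta\big)\le e^{-\lambda z}.\tag{B.3}$$

**Step 3: A Bound That Uses the Gap.** The centered walk $\widetilde Z_n:=Z_n+n\Delta_j$ has increments with fourth moment at most $64\Xi$. Hence $\mathbb E_Q[\widetilde Z_n^4]\le192\,n^2\Xi$.

Suppose $Z_n\ge z$, and choose $l\ge0$ with $2^lz\le z+n\Gamma<2^{l+1}z$. Then $n\le2^{l+1}z/\Gamma$ and $\widetilde Z_n\ge2^lz$. Doob's maximal inequality and a union bound over $l$ give
$$\mathbb P_Q\Big(\sup_nZ_n\ge z\Big)\le\sum_{l\ge0}\frac{768\,\Xi\,4^{-l}}{z^2\Gamma^2}=\frac{1024\,\Xi}{z^2\Gamma^2}.\tag{B.4}$$

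**Step 4: Sum over the Boundaries.** By (B.3) with $\lambda=\lambda_R$, the probability of crossing any boundary in (3.3) with $\lambda_k\ge\lambda_R$ is at most $e^{-(1-\eta)q/R}$.

For a boundary with $\lambda_k<\lambda_R$, apply (B.3) with $\lambda=\lambda_k$ and (B.4) with $z=1/\lambda_k$. Its crossing probability is at most $1024\,\Xi\min\{e^{-\beta_k},\lambda_k^2/\Gamma^2\}$. By (A.1), the prior expectation of this bound is at most
$$2048\,C_0\lambda_ke^{-\beta_k/2}\le2048\,C_0\,2^{-k}\zeta\delta.$$
Summing over $k$ and $j$ and using (B.2) gives
$$\mathbb P(\mathsf F)\le KC_\eta\delta/A+4096KC_0\zeta\delta.$$
The second term is at most $\eta\delta/2$, and so is the first for large $A$. ∎

## Appendix C: Feasibility and Expected Sampling Cost

For $j\ne a^\star$, let $T_j$ be the first round at which $a^\star$ beats $j$. Put $T:=\sum_{j\neq a^\star}T_j+\max_{j\ne a^\star}T_j$.

**Lemma 8 (Elimination Times).** *The set $\mathsf G:=\{\eta^2\Gamma\ge\lambda_0\sqrt\Xi\}$ satisfies $\Pi(\mathsf G^c)\le\eta\epsilon$. If $A$ is large enough, depending only on $(\Pi,\sigma,\eta)$, then*
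$$\mathbb E[g(Q)\,T\,\mathbf 1_{\mathsf G}]\le B(g)\qquad\text{for every measurable }0\le g\le1 .$$

*Proof.*

**Step 1: The Exceptional Instances.** With $t=\lambda_0/\eta^2$, we have $\mathbf 1_{\mathsf G^c}\le\Xi\min\{1,t^2/\Gamma^2\}$. By (A.1), $\Pi(\mathsf G^c)\le2C_0t\le\eta\epsilon$. Note also that $\Gamma\ge\lambda_0$ on $\mathsf G$.

**Step 2: One Challenger.** Fix $Q\in\mathsf G$, and let $k$ be the largest index with $\lambda_k\le\eta^2\Gamma/\sqrt\Xi$. Consider the random walk
$$J_n:=Z_n^{a^\star j}-\lambda_kV_n^{a^\star j}/\eta.$$
We have $\Gamma^2\le\mathbb E_Q[(Z_1^{a^\star j})^2]\le2\mathbb E_Q[V_1^{a^\star j}]\le2\sqrt\Xi$, and $y-\lambda_ky^2/\eta\le\eta/(4\lambda_k)$ for all real $y$. It follows that
$$d_j:=\mathbb E_Q[J_1]\ge(1-\eta)\Delta_j,\qquad\mathbb E_Q[J_1^2]\le5\sqrt\Xi,\qquad J_1\le1/\lambda_k .$$

Let $T_j'\ge T_j$ be the first time that $J_n\ge q+\beta_k/\lambda_k$. Then $J_{T_j'}\le z:=q+(\beta_k+1)/\lambda_k$. Wald's first and second identities give
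$$\mathbb E_Q[T_j']\le z/d_j,\qquad\mathbb E_Q[(J_{T_j'}-d_jT_j')^2]\le5\sqrt\Xi\,z/d_j .$$
Since $(d_jT_j'-z)_+\le|J_{T_j'}-d_jT_j'|$, we obtain
$$\mathbb E_Q\Big(T_j'-\frac z{d_j}\Big)_+\le\Big(\frac z{d_j}\cdot\frac{5\sqrt\Xi}{d_j^2}\Big)^{1/2}\le\frac{\eta z}{d_j}+\frac{5\sqrt\Xi}{4\eta d_j^2}.$$

**Step 3: Sum and Average.** Use $\max_jT_j'\le\max_j(z/d_j)+\sum_j(T_j'-z/d_j)_+$. Step 2 then gives
$$\mathbb E_Q[T]\le\frac{1+\eta}{1-\eta}\,zS+\frac{C_\eta\sqrt\Xi}{\Gamma^2}.$$
By the choice of $k$, we have $1/\lambda_k\le2\sqrt\Xi/(\eta^2\Gamma)$ and $\beta_k\le4[\ell+\log(\Gamma/\lambda_0)]$. Together with $S\le K/\Gamma$, these bounds yield
$$\mathbb E_Q[T]\le(1+3\eta)qS+C_\eta\,\Xi\,h(\Gamma),\qquad h(x):=\frac{\ell+\log(x/\lambda_0)}{x^2}.$$
The function $h$ decreases on $[\lambda_0,\infty)$ because $\ell\ge1$. Extend it by the constant $h(\lambda_0)$ on $(0,\lambda_0)$. Its integral is then at most $3\ell/\lambda_0$. By (A.1), the second term has prior expectation at most $C_\eta\ell/\epsilon$, where $C_\eta$ does not depend on $A$. Take $A\ge C_\eta$. ∎

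**Proposition 9 (Feasibility and Cost).** *With $A$ as in Lemmas 7 and 8, Screen-and-Race is $(\delta,\alpha)$-feasible. If $g(Q)$ is the probability of passing the screen at $Q$, then*
$$\mathbb E[\tau]\le Km+B(g)+6K\eta B(1).\tag{C.1}$$

*Proof.* First suppose that the race is always run. Outside $\mathsf F$, the best arm stays active and arm $j$ is removed by round $T_j$, unless the deadline comes first. The race then uses at most $T$ pulls, and it can be unresolved at the deadline only if $T>n_{\max}$. By Markov's inequality, it is unresolved with probability at most
$$\mathbb P(\mathsf F)+\Pi(\mathsf G^c)+B(1)/n_{\max}\le\eta\delta+\eta\epsilon+\epsilon/2\le0.7\epsilon.$$
The race therefore errs with probability at most $\eta\delta+0.7\delta\le\delta$. It abstains with probability at most $\epsilon-\delta=\alpha-a$. Screening adds no error and at most $a$ to the abstention probability.

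Given $Q$, the screen is independent of the race. On $\mathsf F\cup\mathsf G^c$, which has probability at most $2\eta\epsilon$, the race uses at most $Kn_{\max}\le3KB(1)/\epsilon$ pulls. Lemma 8 bounds the remaining contribution by $B(g)$. ∎

*Proof of Theorem 2.* Feasibility is given by Proposition 9, and the deterministic bound is immediate. The Gaussian tail of the noise gives $r\le C\sqrt{\log(1/\lambda_0)}$.

**Arbitrary Budgets.** Take $a=m=0$ and $\eta=1/10$, so that $\epsilon=\alpha+\delta$ and $u\le CL$. By (A.2) and (C.1),
$$\mathbb E[\tau]\le C\big[L^{1+1/\gamma}\log(1/\epsilon)+L\log^{3/2}(1/\epsilon)+\ell/\epsilon\big].$$
Since $L\le\ell+\log(1/\epsilon)$, the middle term is $O(\ell/\epsilon)$. This proves (i).

**Fixed Positive Abstention.** Fix $\eta$ and $m\ge1$. For $\delta\le\eta\alpha$, take $a=(1-\eta)\alpha+\delta$. Then $\epsilon=\eta\alpha$ and $\lambda_0$ do not depend on $\delta$, and
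$$q/\Psi(L)\to c_\eta:=(1-2\eta)^{-1-1/\gamma}.$$
Put $b:=K/\lambda_0$ and $e_m:=\mathbb E|\widehat S\wedge b-S\wedge b|$. The strong law of large numbers and bounded convergence give $e_m\to0$ as $m\to\infty$.

Let $\chi$ indicate that the screen is passed. Among $[0,1]$-valued random variables with mean at least $1-a$, it minimizes $\mathbb E[\chi(\widehat S\wedge b)]$. Comparing it with the functions in the definition of $W(a)$ gives
$$\mathbb E[gS\,\mathbf 1\{\Gamma\ge\lambda_0\}]\le\mathbb E[\chi(S\wedge b)]\le\mathbb E[\chi(\widehat S\wedge b)]+e_m\le W(a)+2e_m.$$
By (A.2) and (C.1),
$$\limsup_{\delta\downarrow0}\frac{\mathcal T^\star(\delta,\alpha)}{\Psi(L)}\le(1+3\eta)c_\eta\big[W((1-\eta)\alpha)+2e_m+C\eta\log(1/\lambda_0)\big].$$
Let $m\to\infty$ and then $\eta\downarrow0$. Since $\lambda_0$ is a constant multiple of $\eta^4$, this proves (ii).

**Slowly Vanishing Abstention.** Fix $\eta$ and take $a=m=0$. Since $\log(1/\alpha)\le\alpha^{-1/2}$, condition (3.4) implies that eventually
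$$\alpha\ge L^{-2/\gamma}.\tag{C.2}$$
Thus $\epsilon\sim\alpha$, $u\sim L/(1-2\eta)$ and $r=O(\sqrt{\log L})$, which give $q\sim c_\eta\Psi(L)$. Condition (3.4) also gives $\ell/\epsilon=o(\Psi(L)\log(1/\alpha))$. By (2.3) and (C.1), the upper limit in (iii) is at most $(1+6K\eta)(1+3\eta)c_\eta\cdot2\kappa$. Let $\eta\downarrow0$. ∎

## Appendix D: Proofs of the Lower Bounds

Throughout this appendix, $\Pi$ is a Dirichlet prior with tail $\psi$.

### D.1 Comparison with an Unseen Atom

**Lemma 10 (Planting an Atom).** *Fix a $(\delta,\alpha)$-feasible policy and an arm $i$. Let $U\sim\mathrm{Beta}(1,M)$ and $\theta\sim G_i$ be independent of each other, of the instance and of the run. Let $\widetilde a$ be the best arm after $\mu_i$ is replaced by $\mu_i+U(\theta-\mu_i)$. Then*
$$\mathbb E\big[(1-U)^{N_i}\,\mathbf 1\{D\in[K],\,D\ne\widetilde a\}\big]\le\delta.\tag{D.1}$$

*Proof.* Replace $Q_i$ by $U\boldsymbol\delta_\theta+(1-U)Q_i$. By (2.2), the new instance again has law $\Pi$, and its best arm is $\widetilde a$. Construct its rewards by replacing each reward of arm $i$, independently with probability $U$, by a fresh $\mathcal N(\theta,\sigma^2)$ variable.

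Run the policy on the new rewards with the same random seed. This run errs with probability at most $\delta$. Given the original instance, the original run and $(U,\theta)$, none of the first $N_i$ rewards is replaced with probability $(1-U)^{N_i}$. In that case the two runs coincide. ∎

**Proposition 11 (Correct Recommendations Take Long).** *Fix $\eta\in(0,1)$ and put $t:=(1-\eta)^2\Psi(L)$. There is a function $\rho(\delta)$, with $\rho(\delta)=O(L^{-k})$ for every $k$, such that every $(\delta,\alpha)$-feasible policy satisfies*
$$\mathbb P(D=a^\star,\ \tau<tS)\le\rho(\delta).$$
*The function $\rho$ depends on neither $\alpha$ nor the policy. If $\alpha+\delta+\rho(\delta)<1$, then*
$$\mathcal T^\star(\delta,\alpha)\ge(1-\eta)^2\,\Psi(L)\,W\big(\alpha+\delta+\rho(\delta)\big).\tag{D.2}$$

*Proof.*

**Step 1: Choose the Location of the Atom.** Let $x$ attain the maximum defining $\Psi(L)$. Then $x\asymp L^{1/\gamma}$, and
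$$\psi(x)=\frac L{\gamma+1},\qquad\frac{\Psi(L)}x=\frac{\gamma L}{\gamma+1}.$$
Put $b:=\sqrt x$, and take $\delta$ small enough that $2b/x\le\eta$. Under every $G_i$, each of the events $\{\theta>x+b\}$ and $\{\theta<-x-b\}$ has probability $\exp\{-L/(\gamma+1)+o(L)\}$.

**Step 2: Apply the Comparison.** Define
$$\mathsf E_i:=\big\{D=a^\star,\ \|\mu\|_\infty\le b,\ N_i\Delta_i\le t,\ N_i\le e^{\sqrt L}\big\}.$$
On $\mathsf E_i$, put $v:=\Delta_i/x\le\eta$ and suppose that $U>v$.

- If $i\ne a^\star$ and $\theta>x+b$, the mean of arm $i$ rises by more than $\Delta_i$.
- If $i=a^\star$ and $\theta<-x-b$, it falls by more than $\Gamma$.

In both cases $D\ne\widetilde a$. Since $1-v\ge e^{-v/(1-\eta)}$, on $\mathsf E_i$ we also have
$$\int_v^1(1-y)^{N_i}M(1-y)^{M-1}dy=\frac{M(1-v)^{N_i+M}}{N_i+M}\ge\frac{M(1-\eta)^M}{e^{\sqrt L}+M}\exp\Big\{-\frac{(1-\eta)\gamma L}{\gamma+1}\Big\}.$$
Integrating out $(U,\theta)$ in (D.1) therefore gives
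$$\mathbb P(\mathsf E_i)\le\exp\Big\{-\frac{\eta\gamma L}{\gamma+1}+o(L)\Big\},$$
uniformly over policies.

**Step 3: Collect the Exceptional Events.** If $\tau<tS$, then $N_i\Delta_i\le t$ for some $i$. If moreover $N_i>e^{\sqrt L}$, then $\Gamma\le te^{-\sqrt L}$. Hence
$$\mathbb P(D=a^\star,\tau<tS)\le\sum_i\mathbb P(\mathsf E_i)+\Pi(\|\mu\|_\infty>b)+C_0te^{-\sqrt L}.$$
By Jensen's inequality and (T), the means have finite moments of all orders. Every term on the right is thus $O(L^{-k})$ for every $k$.

Finally, $g(Q):=\mathbb P_Q(D=a^\star,\tau\ge tS)$ has mean at least $1-\alpha-\delta-\rho(\delta)$. Since $\mathbb E[\tau]\ge t\,\mathbb E[gS]$, this proves (D.2). ∎

### D.2 The Cost of Near Ties

The next argument adapts the paired-region proof of Huang et al. (2026b). We vary a mixture weight where they vary a Gaussian mean.

**Proposition 12 (Near-Tie Lower Bound).** *There is $c>0$ such that $\mathcal T^\star(\delta,\alpha)\ge c\,\mathfrak R(\delta,\alpha)$ whenever $\epsilon:=\alpha+\delta$ is small enough.*

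*Proof.* Fix a feasible policy with $\mathbb E[\tau]<\infty$.

**Step 1: Two Laws with Different Best Arms.** By (2.2), $Q_1=U\boldsymbol\delta_\theta+(1-U)Q_1'$, where $U,\theta,Q_1'$ are independent and $Q_1'$ has the law of $Q_1$. Let $\mu_1'$ be the mean of $Q_1'$, and put $\omega:=(\theta,Q_1',Q_2,\dots,Q_K)$. By Lemma 1, the event
$$\mathsf E:=\{\theta\in[2,3],\ \mu_1'\in[-3,-2],\ \mu_2,\dots,\mu_K\in[-1,1]\}$$
has probability $p_0>0$. On $\mathsf E$, there is $v_0(\omega)\in[1/6,5/6]$ such that arm 1 is best if $U>v_0$ and suboptimal if $U<v_0$. The density of $U$ is at least some $c_0>0$ on $[1/12,11/12]$.

Put $h:=4\epsilon/(c_0p_0)$, and assume $h\le1/12$. Draw $\omega$ conditionally on $\mathsf E$, draw $d$ uniformly from $(0,h)$, and set $U=v_0\pm d$. Let $\mathbb P_\pm$ be the resulting laws of the instance and the run. By construction $4\epsilon\,\mathbb P_\pm\le\mathbb P$. Feasibility then gives
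$$\mathbb P_+(D=1)\ge\frac34,\qquad\mathbb P_-(D=1)\le\frac\delta{4\epsilon},\qquad\mathbb E_+[\tau]\le\frac{\mathbb E[\tau]}{4\epsilon}.$$

**Step 2: Change of Measure.** Let $\mathrm{kl}$ denote binary relative entropy. Given $(\omega,d)$, the two instances differ only in arm 1. By data processing, the relative entropy between its two reward laws is at most $\mathrm{kl}(v_0+d,v_0-d)\le53h^2$.

Lemma 1 of Kaufmann et al. (2016) bounds the binary relative entropy of any event determined at the stopping time by the sum, over arms, of expected pulls times reward relative entropy. Apply it given $(\omega,d)$ and use the joint convexity of $\mathrm{kl}$. Together with $\mathrm{kl}(y,y')\ge y\log(1/y')-\log2$, this gives
$$53h^2\,\frac{\mathbb E[\tau]}{4\epsilon}\ge\frac34\log\frac{4\epsilon}\delta-\log2\ge\frac13\Big[1+\log\frac\epsilon\delta\Big].$$
Substituting the value of $h$ proves the claim. ∎

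### D.3 Proof of Theorem 3

Part (ii) follows from (D.2) and the continuity of $W$, by letting $\delta\downarrow0$ and then $\eta\downarrow0$.

For (iii), (C.2) gives $\delta+\rho(\delta)=o(\alpha)$. The claim follows from (D.2) and (2.3), again letting $\eta\downarrow0$.

For (i), put $\epsilon=\alpha+\delta$ and $\eta=1/2$. If $\Psi(L)\log(1/\epsilon)\le1/\epsilon$, then $\mathfrak R_\gamma=O(\mathfrak R)$, and Proposition 12 suffices. Otherwise, $\log(1/\epsilon)\le\epsilon^{-1/2}$ gives $\epsilon\ge\Psi(L)^{-2}\ge\rho(\delta)$ for small $\delta$. In this case (D.2) and (2.3) yield
$$\mathcal T^\star\ge\tfrac14\Psi(L)W(2\epsilon)\ge c\,\Psi(L)\log(1/\epsilon).$$
Averaging this bound with Proposition 12 proves (i). ∎

## Appendix E: Proofs for the Examples

### E.1 Proof of Theorem 5

We use the Askey–Wimp–Kerov distribution $G$ with parameter $M$ (Askey and Wimp, 1984; Kerov, 1998). The following facts are collected in Belinschi et al. (2011, Section 3).

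- $G$ is symmetric and has variance $M+1$.
- Its density is continuous, strictly positive and proportional to $|\mathcal D_{-M}(\mathrm ix)|^{-2}$, where $\mathcal D_{-M}$ is the parabolic cylinder function.
- Its Stieltjes transform $H(z):=\int(z-x)^{-1}G(dx)$ satisfies $H'=MH^2-zH+1$ for $\operatorname{Im}z>0$.

The classical expansion $\mathcal D_{-M}(z)\sim z^{-M}e^{-z^2/4}$, valid for $|\arg z|<3\pi/4$, shows that the density is asymptotic to a constant times $|x|^{2M}e^{-x^2/2}$. Let $G_i$ be the image of $G$ under $x\mapsto\nu_i+\sigma_0x$. The resulting Dirichlet prior has tail $\psi$ with $\gamma=2$ and $s=\sigma_0$. This proves (iii).

For (i), it suffices to take $\nu_i=0$ and $\sigma_0=1$. The link between $G$ and the normal law goes back to Kerov (1998), and we include a short derivation. The identity of Cifarelli and Regazzini (1990) states that the mean $\mu$ of a Dirichlet process with concentration $M$ and base $G$ satisfies
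$$F(z):=\mathbb E[(z-\mu)^{-M}]=\exp\Big\{-M\int\log(z-x)\,G(dx)\Big\},\qquad\operatorname{Im}z>0.$$
Thus $F'=-MHF$, and the equation for $H$ becomes $F''+zF'+MF=0$. Differentiating under the expectation turns this into
$$\mathbb E[\mu f(\mu)]=\mathbb E[f'(\mu)],\qquad f(x):=(1-x/z)^{-M-1}.$$
All moments of $\mu$ are finite, so both sides can be expanded to any order in $1/z$ as $z\to\mathrm i\infty$. Every Taylor coefficient of $f$ is nonzero. Comparing terms gives $\mathbb E[\mu]=0$ and $\mathbb E[\mu^{n+1}]=n\,\mathbb E[\mu^{n-1}]$ for $n\geq1$. These moments determine the standard normal law.

For (ii), $\mathbb E[e^{cY_{i,1}^2}]<\infty$ for small $c>0$. Hence $\mathbb E_Q[e^{cY_{i,1}^2}]<\infty$ almost surely, and $P_i$ is sub-Gaussian. Convexity of relative entropy gives $\mathrm{KL}(P_i\|\mathcal N(\mu_i,1))\le\operatorname{Var}(Q_i)/2$. By the law of total variance,
$$\mathbb E[\operatorname{Var}(Q_i)]=(M+1)\sigma_0^2-\sigma_0^2=M\sigma_0^2.\qquad∎$$

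### E.2 Proof of Theorem 6

In (2.2), the weights decay exponentially almost surely. By the Borel–Cantelli lemma, $|\theta_k|\le k^{2/p}$ for all large $k$. Hence every $Q_i$ almost surely has all moments finite. The means have densities as in Lemma 1, so the best arm is unique. Since $\mathbb E[w_k^p]\le(M/(M+p))^{k-1}$, we also have, for all $x>0$,
$$\Pi(|\mu_i|>x)\le\sum_{k\ge1}\mathbb P\Big(w_k|\theta_k|>\frac x{k(k+1)}\Big)\le Cx^{-p}.\tag{E.1}$$
Constants in the rest of this proof may depend on $\alpha$.

**Step 1: The Lower Bound.** Put $\varrho:=(1-\alpha)/5$ and assume $\delta\le\varrho$. Fix a feasible policy with finite expected cost, and let $n:=\max\{2,\mathbb E[\tau]/\varrho\}$.

In the representation (2.2) of $Q_1$, let $k$ be the first index with $\prod_{l<k}(1-U_l)\le1/n$. The variables $-\log(1-U_l)$ are exponential. By memorylessness, the law of $nw_k\in(0,1]$ does not depend on $n$. Also $\theta_k\sim G_1$. We can therefore choose $c,b>0$, independently of $n$, such that
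$$\mathbb P(nw_k<c)\le\varrho,\qquad\mathbb P(\max\{\|\mu\|_\infty,|\theta_k|\}>b)\le\varrho.$$
Each pull of arm 1 draws atom $k$ with conditional probability $w_k\le1/n$. The policy thus draws it at some time with probability at most $\mathbb E[\tau]/n\le\varrho$. So with probability at least $1-\alpha-\delta-3\varrho\ge\varrho$, we have $D=a^\star$, atom $k$ is never drawn, and neither displayed event occurs.

Now replace $\theta_k$ by an independent $\theta'\sim G_1$, keeping the atom labels, the noise and the seed. The new instance has law $\Pi$. On the event just described, the run is unchanged. The best arm changes if $a^\star\ne1$ and $\theta'>b+2bn/c$. It also changes if $a^\star=1$ and $\theta'<-b-2bn/c$. The error constraint gives $\delta\ge c'n^{-p}$ for some $c'>0$, and hence $\mathbb E[\tau]=\Omega(\delta^{-1/p})$.

**Step 2: The Upper Bound.** Choose $t,v>0$ with
$$\Pi(\Gamma\le2t)+\Pi\Big(\max_i\mathbb E_Q[Y_{i,1}^2]\ge v\Big)<\alpha.$$
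Pull each arm $n$ times. Recommend the empirical leader if it leads by at least $2t$ and every empirical second moment is at most $v$. Otherwise abstain. By the law of large numbers, the abstention probability is at most $\alpha$ for large $n$.

Let bars denote sample averages. An error requires an arm with $|\overline Y-\mu_i|\ge t$ and $\overline{Y^2}\le v$. Except on a noise event whose probability is exponentially small in $n$, this implies
$$|\overline X-\mu_i|\ge t/2,\qquad\overline{X^2}\le v':=2v+4\sigma^2.$$
Given $X_{i,1},\dots,X_{i,n}$, the measure $Q_i$ is a Dirichlet process with parameter measure $MG_i+\sum_l\boldsymbol\delta_{X_{i,l}}$ (Ferguson, 1973). Hence $\mu_i-\overline X$ has the conditional law of
$$\frac{\sum_{l=1}^n(E_l-1)(X_{i,l}-\overline X)+E_0(\mu'-\overline X)}{E_0+E_1+\dots+E_n}.$$
Here $E_1,\dots,E_n$ are standard exponential, $E_0\sim\mathrm{Gamma}(M,1)$, and $\mu'$ has the prior law of $\mu_i$. All of these variables are independent.

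The following bounds hold uniformly on $\{\overline{X^2}\le v'\}$.

- The denominator is at least $n/2$, except with exponentially small probability.
- By the Marcinkiewicz–Zygmund and Minkowski inequalities, the sum in the numerator has $j$-th absolute moment $O(n^{j/2})$ for every $j\ge2$. Taking $j\ge2p$ shows that its absolute value is at least $nt/8$ with probability $O(n^{-p})$.
- By (E.1) and $\mathbb E[E_0^p]<\infty$, the term $E_0|\mu'-\overline X|$ is at least $nt/8$ with probability $O(n^{-p})$.

The error probability is therefore $O(n^{-p})$, and $n=\lceil C\delta^{-1/p}\rceil$ suffices. ∎
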